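\documentclass[10pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Paid Prioritization with Fee Competition:\\
When One Fast Lane Ends Multi-Purchasing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the favorable conclusions of Naghizadeh, Joe-Wong and Chiang on paid prioritization extend when content providers (CPs) choose their subscription fees. We use their Hotelling market, in which uniformly distributed users buy from one or both of two adjacent CPs. We assume subscription-only CPs, no access fee, a residual benefit rate $\theta\le 1/2$ for secondary content, and that the multi-purchasing outcome is an equilibrium before prioritization. The answer depends on an explicit threshold $\mu^*(\theta)$ for the share $\mu$ of users who multi-purchase. If $\mu\le\mu^*$, a single contract with any one CP, with an arbitrarily small improvement in service and no throttling, ends multi-purchasing in every equilibrium, however many CPs there are. Relative to the multi-purchasing outcome, all fees more than double, every CP loses subscribers, users lose more than $45\%$ of their welfare, and both parties to the contract gain. If $\mu>\mu^*$, every set of contracts admits an equilibrium in which only CPs within distance $O(\log\frac{1}{\mu-\mu^*})$ of a contract are affected, and this order is optimal. For $\theta=1/2$, the threshold is $64.8\%$.
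\end{abstract}

\section{Introduction}\label{sec:intro}

Paid prioritization lets an Internet service provider (ISP) sell better quality of service (QoS) to individual content providers (CPs). A natural compromise between banning and deregulating it is to allow new fast lanes while forbidding the ISP to slow other traffic. Under this ``no throttling'' rule nobody's service gets worse. Whether users are protected then depends on what happens to the fees they pay.

\subsection{The Case for a No-Throttling Rule}

Naghizadeh, Joe-Wong and Chiang~\cite{NJC} give this compromise analytical support. In their model, CPs lie on a Hotelling line and users may \emph{multi-purchase}, that is, hold two subscriptions. When one CP is prioritized, no rival loses a subscriber, more users multi-purchase, and users' welfare rises. The effects are also local. Only the two adjacent CPs can be hurt, and only through advertising revenue, so a market of subscription-only CPs is the most benign case.

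These results hold subscription fees fixed, and \cite[Sec.~V-A]{NJC} leaves the adjustment of fees open. There are reasons to expect that adjustment changes little. Under multi-purchasing, a CP's fee does not respond to small changes in its rivals' fees~\cite{AFK10}. Under single-purchasing it does respond, but the response decays geometrically along the line~\cite{EW,Vogel}. Either way, one contract should matter only to a few CPs.

We show that this reasoning can fail, because the \emph{boundary} between the two regimes can travel without decay. For subscription-only CPs and a residual benefit rate $\theta\le1/2$, we determine exactly when it does.

\subsection{Our Contributions}

We add a fee-setting stage to the model of~\cite{NJC}. Users are uniform and choose between their two adjacent CPs, and there is no advertising or access fee. We assume that $\theta\le1/2$ and that the multi-purchasing outcome is an equilibrium without prioritization. We call this outcome the \emph{status quo}, and write $\mu$ for its share of multi-purchasing users.

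\textbf{One contract can end multi-purchasing everywhere} (Theorem~\ref{thm:tip}). Let $\mu$ be at most an explicit threshold $\mu^*(\theta)$. We construct a contract after which every CP more than doubles its fee, in every pure or mixed equilibrium. Any one CP can be the signatory, the QoS improvement can be arbitrarily small, and the number of CPs is arbitrary. The signatory earns strictly more than in the status quo, without any transfer from the ISP.

\textbf{The threshold is sharp} (Theorem~\ref{thm:local}). If $\mu>\mu^*$, then whatever contracts are signed, some equilibrium keeps the status quo outside a radius $O(\log\frac1{\mu-\mu^*})$ around them. A matching lower bound holds as $\mu\downarrow\mu^*$.

\textbf{Consequences for CPs and users} (Corollaries~\ref{cor:users} and~\ref{cor:welfare}). For $\mu\le\mu^*$, the three conclusions above are all reversed. Every CP loses subscribers, multi-purchasing disappears, and users lose more than $45\%$ of their welfare. The numerical study in~\cite{NJC} takes $\theta=1/2$ and targets $46\%$ multi-purchasing. This pair lies below the threshold.

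\textbf{The ISP's incentive} (Corollary~\ref{cor:isp}). Suppose that $\mu\le\mu^*$, that prioritization is exclusive, and that the default delay is small. Then an outcome of the type described in~\cite{NJC} cannot be subgame perfect, whichever fee equilibrium is assigned to each contract.

\textbf{Paper organization:} Section~\ref{sec:related} covers earlier work and Section~\ref{sec:model} sets up the game. Section~\ref{sec:analysis} states and interprets the results. Section~\ref{sec:discussion} discusses policy and limitations, Section~\ref{sec:numerical} evaluates the threshold, and Section~\ref{sec:conclusion} concludes. The appendix contains the proofs.

\section{Related Work}\label{sec:related}

Paid prioritization with two competing CPs is studied in~\cite{CK,CBG,GS}. The question of how far the effect of a contract travels needs many CPs, and it arises from the model of~\cite{NJC}. We take the users' utilities and the per-subscriber contracts from that paper. Our results do not contradict its theorems, which concern fixed fees.

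Hotelling pricing with multi-purchasing is analyzed by Kim and Serfes~\cite{KS} and by Anderson, Foros and Kind~\cite{AFK10,AFK17}. The last two papers are closest to our fee game. For two firms, they show that prices are strategic complements under single-purchasing and strategically independent under multi-purchasing, and that a firm may prefer a price high enough to eliminate multi-purchasing. The two regimes, and the incremental pricing in our status quo, are their ideas. Our analysis turns on a CP that faces one regime on its left and the other on its right, which cannot occur in their duopoly.

Known models of price competition along a chain exhibit decay. The geometric decay of influence under single-purchasing is standard; see~\cite{EW,Vogel}. In the Bertrand networks of Babaioff, Lucier and Nisan~\cite{BLN}, the profit created by one captive market also decays geometrically along a line. Propagation without decay is familiar from the local coordination games of Ellison~\cite{Ellison} and Morris~\cite{Morris}. We borrow their idea of contagion, and the use of increasing differences to eliminate strategies from Milgrom and Roberts~\cite{MR}. In our setting the fees are continuous, the whole stretch behind the boundary affects whether it advances, and the first mover must be willing to start the process.

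Finally, Bonanno and Vickers~\cite{BV} and Shaffer~\cite{Shaffer} show that a high per-unit input price can soften downstream competition. Their contracts include lump-sum payments, while ours has only a per-subscriber price.

\section{Model}\label{sec:model}

\subsection{The Stakeholders}

\paragraph{Users} There are $M\ge3$ CPs, with $CP_j$ at position $j$. Users are spread over $[1,M]$ with unit density. The unit of money is the fit cost of the distance between adjacent CPs. Content has base value $V$ and the default delay is $d_0$. We write $a=V-d_0$.

\paragraph{CPs} Each $CP_j$ chooses a subscription fee $S_j$ and has no advertising revenue. A \emph{side} of a CP is a segment between it and a neighbor. The two end CPs have one side, and the others have two.

\paragraph{ISP} A \emph{contract} $(\Delta_j,p_j)$ lowers the delay of $CP_j$ by $\Delta_j\in(0,d_0)$ at a price $p_j\ge0$ per subscriber. A CP without a contract has $\Delta_j=p_j=0$, so there is no throttling. The fast lane costs the ISP $C(\Delta_j)\ge0$ per subscriber, where $C(\Delta)\to0$ as $\Delta\to0$. The access fee is zero.

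\subsection{The Utility Functions}

Let $u_j(x)=a+\Delta_j-|x-j|$. As in the proofs of~\cite{NJC}, a user between adjacent providers $CP_j$ and $CP_k$ considers only these two. Buying nothing gives utility $0$, buying only from $CP_j$ gives $u_j-S_j$, and buying from both gives
\[
\max\{u_j,u_k\}+\theta\min\{u_j,u_k\}-S_j-S_k .
\]
If $CP_j$ has $n_j$ subscribers, it earns $(S_j-p_j)n_j$. The ISP earns $(p_j-C(\Delta_j))n_j$ from each contract. We call $s_j=S_j-\Delta_j$ the \emph{net fee} of $CP_j$.

\subsection{Market Equilibrium}

The ISP makes its offers, which are publicly accepted or refused. The CPs then simultaneously choose fees $S_j\in[0,a+\Delta_j]$, and finally users choose. We call the game among the CPs, given the contracts, the \emph{fee game}. Its \emph{equilibria} are its pure or mixed Nash equilibria. One always exists by Glicksberg's theorem~\cite{Glicksberg}: a game with finitely many players, compact metric strategy sets and continuous payoffs has a mixed equilibrium.

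\section{Prioritization with Fee-Setting CPs}\label{sec:analysis}

\subsection{Market Equilibrium and the Tipping Threshold}

\begin{assumption}\label{as}
$\theta\le\frac12$, $1<a<2$, and $\theta(2a^2-2a+1)>1$.
\end{assumption}

This assumption holds throughout. The second condition says that some users multi-purchase in the status quo, but not all. The third makes the status quo an equilibrium, and is necessary for this apart from the case of equality. Write
\[
\mu=a-1,\qquad L=\theta a/2,\qquad P=a\sqrt{2\theta}.
\]

\begin{lemma}[Status quo]\label{lem:sq}
Without contracts, it is an equilibrium for every CP to charge $L$. Each CP then has $a/2$ subscribers and profit $P^2/8$ per side, and a share $\mu$ of the users multi-purchase. Moreover, a CP without a contract earns at least $P^2/8$ per side by charging $L$, whatever the other fees and contracts are.
\end{lemma}

The status quo is the outcome of \cite[Lemma~1]{NJC} at the fee $L$. It satisfies Assumption~1 of that paper when $d_0<1-a/2$.

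To define the threshold, let
\[
z=\theta\mu,\qquad A=\frac{1+z}{2-\theta},\qquad g=\sqrt{\frac12+\frac1{2-\theta}},\qquad K=4+\sqrt3\,(2-\theta),\qquad \rho=2-\sqrt3,
\]
and
\begin{equation}\label{eq:defs}
\sigma=2(gP-A)-1,\qquad \varphi(t)=\frac{1+t+2A}{4g^2},\qquad s^*=1-\frac{2(1-z)}{K}.
\end{equation}
Direct substitution shows that
\begin{equation}\label{eq:fix}
s^*=\varphi\big(1-\rho(1-s^*)\big).
\end{equation}
For fixed $\theta$, the difference $\sigma-s^*$ is affine in $a$. Its slope is the denominator in \eqref{eq:mu}, which is positive because $\sqrt{2\theta}\ge2\theta$. Hence $\sigma\le s^*$ if and only if $\mu\le\mu^*(\theta)$, where
\begin{equation}\label{eq:mu}
\mu^*(\theta)=\frac{2+\frac{2(1-\theta)}{2-\theta}-\frac{2(1+\theta)}{K}}{2g\sqrt{2\theta}-\frac{2\theta}{2-\theta}-\frac{2\theta}{K}}-1 .
\end{equation}

\begin{theorem}[Tipping]\label{thm:tip}
Let Assumption~\ref{as} hold and $\mu\le\mu^*(\theta)$. Put $\kappa=\min\{1,\frac{12a-10}{9}\}$. Suppose that exactly one provider $CP_i$ has a contract, and that it is $(\Delta,\Delta+\frac13)$. Then, for all $M$, $i$ and $\Delta$, every equilibrium of the fee game has the following properties.
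\begin{enumerate}
\item Almost surely, every net fee is at least $\kappa$. Here $\kappa>a/2\ge2L$.
\item The expected profit of $CP_i$ per side is at least $(\kappa+\frac23)^2/8$, which exceeds its status quo profit $P^2/8$.
\item The expected number of subscribers of $CP_i$ is at least $5/16$ per side. In particular, the ISP's expected profit exceeds $1/10$ for all sufficiently small $\Delta$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Locality]\label{thm:local}
Let Assumption~\ref{as} hold and $\mu>\mu^*(\theta)$.
\begin{enumerate}
\item Put $\varepsilon=\min\{\sigma-s^*,\frac1{50}\}$ and $R=2+\lceil\log_{1/\rho}(1/\varepsilon)\rceil$. For every set of contracts, on any terms, the fee game has an equilibrium in which each CP at distance at least $R+2$ from all prioritized CPs keeps its status quo fee, subscribers and profit.
\item Fix $\theta$ such that $a=1+\mu^*(\theta)$ satisfies Assumption~\ref{as}, for instance $\theta=1/2$. For all $\mu$ close enough to $\mu^*$, and all $M$, $i$ and $\Delta$, the following holds in every equilibrium after the contract of Theorem~\ref{thm:tip}. Each CP at distance less than
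\[
\log_{16}\frac{1-\sigma}{5(\sigma-s^*)}
\]
from $CP_i$ almost surely has a net fee above $\sigma>L$, and $CP_i$ earns more in expectation than in the status quo.
\end{enumerate}
\end{theorem}

\paragraph*{Proof} See Appendices~\ref{app:tip} and~\ref{app:local}.\hfill\qedsymbol

\begin{remark}
Consider a CP with one neighbor at the fee $L$ and the other at a higher fee $t$. Once $t$ exceeds the trigger $\sigma$, this CP would sooner give up its secondary users and charge $\varphi(t)$ than stay at $L$. It then sits at the front of a single-purchasing stretch. Behind it, fees approach the classical Hotelling fee $1$, with the shortfall shrinking by a factor $\rho$ per CP. By \eqref{eq:fix}, the front of a long stretch therefore charges about $s^*$. The front advances if this is enough to trigger the next CP, which gives the comparison of $s^*$ with $\sigma$.
\end{remark}

\subsection{Interpretation and Implications}

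\subsubsection{Changes in CPs' users} We first compare subscriptions with the status quo.

\begin{corollary}\label{cor:users}
In the setting of Theorem~\ref{thm:tip}, almost surely the share of users who multi-purchase is zero, and every CP has at most $a-\kappa<a/2$ subscribers per side.
\end{corollary}

\textbf{Interpretation:} The per-subscriber price makes secondary users unattractive to $CP_i$, so it raises its fee. Its neighbors can then charge more to their nearby users, and they drop their own secondary users to do so. The step repeats down the line. By Lemma~\ref{lem:sq}, the rivals do not lose profit.

\textbf{Takeaway:} One fast lane can reduce the subscribers of arbitrarily distant CPs whose QoS has not changed.

\subsubsection{Users' welfare} The cost falls on users.

\begin{corollary}\label{cor:welfare}
In the setting of Theorem~\ref{thm:tip}, almost surely every user's utility is at least $\kappa-L>1/3$ below its status quo value, and users' total welfare falls by more than $45\%$.
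\end{corollary}

\textbf{Interpretation:} At most a fraction $2/(M-1)$ of the users can use the fast lane, yet all users are harmed. Their total loss grows linearly in $M$, while the payment under the contract stays bounded.

\textbf{Takeaway:} Even without throttling, users' total loss cannot be bounded in terms of the number of contracts, the QoS improvement and the payments to the ISP.

\subsubsection{The ISP's incentive} Theorem~\ref{thm:tip} shows that the contract is accepted if refusal preserves the status quo. The next result does not assume this. Call an outcome \emph{incremental} if fees are deterministic and each $CP_j$ has $a+\Delta_j-S_j/\theta$ subscribers per side. The outcomes in \cite[Theorem~1]{NJC} are all of this type.

\begin{corollary}\label{cor:isp}
Let Assumption~\ref{as} hold and $\mu\le\mu^*(\theta)$. Let $d_0$ be small enough that $d_0<1/10$ and $(a+d_0)\sqrt{2\theta}<\kappa+\frac23$. Suppose that the ISP may offer at most one contract, to a CP of its choice. Consider subgame perfect equilibria in which the offer and its acceptance are deterministic, and fee strategies depend only on the contract in force. None of them has an incremental outcome.
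\end{corollary}

\textbf{Interpretation:} In an incremental outcome, the ISP can charge at most $\theta\Delta$ per subscriber. A contract that tips the market sells for $\Delta+\frac13$, because it also commits the buyer to a high fee.

\textbf{Takeaway:} An ISP can profit from a fast lane that is hardly faster than the default.

\section{Discussion}\label{sec:discussion}

\subsection{Policy and Practical Implications}

\paragraph{On the limits of ``no throttling''} Our contract is voluntary, uses new capacity, and improves QoS. A rule that monitors only service quality would allow it. It can be recognized by its price, which exceeds the value $\Delta$ of the improvement to any subscriber. Capping the price at $\Delta$ would exclude this contract, though we do not claim that such a cap excludes every harmful one.

\paragraph{On the role of multiple equilibria} For $a\ge3/2$, it is also an equilibrium without contracts for every CP to charge $1$. Each earns $1/2$ per side, and by Appendix~\ref{app:sq} no deviation earns more. The contract thus acts by eliminating all low-fee equilibria. The coexistence of equilibria does not decide whether this is possible, since it occurs on both sides of $\mu^*$. It does explain why Theorem~\ref{thm:local}(1) is a statement about some equilibrium.

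\subsection{Model Extensions and Future Directions}

We have not determined the threshold for $\theta>1/2$, for CPs with advertising revenue, or for a positive access fee that users can avoid by disconnecting. We have also kept the restriction to adjacent CPs, which rules out undercutting a neighbor in order to reach the users beyond it. Finally, Corollary~\ref{cor:isp} does not identify the ISP's optimal contract.

\section{Numerical Illustration}\label{sec:numerical}

Table~\ref{tab} evaluates \eqref{eq:mu}. Assumption~\ref{as} restricts the multi-purchasing share to $\mu_{\min}<\mu<1$, where $\mu_{\min}=(\sqrt{2/\theta-1}-1)/2$. In the last two columns $\mu^*>1$, so the market tips even if almost all users multi-purchase.

\begin{table}[h]
\centering
\caption{One contract tips the market when $\mu_{\min}<\mu<1$ and $\mu\le\mu^*$.}\label{tab}
\begin{tabular}{|c|cccccc|}\hline
$\theta$ & $0.5$ & $0.45$ & $0.4$ & $1/3$ & $0.3$ & $0.25$\\\hline
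$\mu_{\min}$ & $0.366$ & $0.428$ & $0.500$ & $0.618$ & $0.690$ & $0.823$\\
$\mu^*$ & $0.648$ & $0.731$ & $0.826$ & $0.984$ & $1.081$ & $1.260$\\\hline
\end{tabular}
\end{table}

Take $\theta=0.5$ and $\mu=0.46$. We borrow only these two figures from~\cite{NJC}, and not its fees or advertising rates. The status quo fee is $L=0.365$ and the trigger is $\sigma\approx0.514$. A CP whose neighbor passes the trigger charges more than $\varphi(\sigma)\approx0.676$, which triggers the next CP. After the contract, every net fee exceeds $0.835$. The signatory's profit per side rises from $0.266$ to at least $0.282$. Average user utility falls from $a-\frac14-L+\theta\mu^2/4\approx0.871$ to less than $0.375$.

\section{Conclusion}\label{sec:conclusion}

We added fee competition to the multi-purchasing model of paid prioritization, for subscription-only CPs and $\theta\le1/2$. The locality found under fixed fees survives, with a larger radius, exactly when the multi-purchasing share exceeds $\mu^*(\theta)$. At or below that share, one mutually profitable contract without throttling ends multi-purchasing throughout the market and harms every user.

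\appendix

\subsection{Users' choices}

Let $c=\theta(a-\frac12)$ and define
\[
\ell_1(s)=a-\frac s\theta,\qquad \ell_2(s)=\frac{1+z-s}{2-\theta},\qquad \ell_3(s,t)=\frac{1+t-s}{2},
\]
\[
y(s)=\max\{\ell_1(s),\ell_2(s)\},\qquad N(s,t)=\max\{y(s),\ell_3(s,t)\},\qquad N(s,-\infty)=y(s).
\]
The three lines locate a marginal user who takes the CP as a secondary provider, as the primary provider of two, and as the only provider.

\begin{lemma}\label{lem:demand}
Let adjacent providers $CP_j$ and $CP_k$ have net fees $s$ and $t$. The subscribers of $CP_j$ between them form an interval starting at $j$. Its length $n$ is
\begin{equation}\label{eq:n}
\min\Big\{a-s,\ \max\Big\{\ell_1(s)-\tfrac{1-\theta}{\theta}\Delta_j,\ \ell_2(s)-\tfrac{1-\theta}{2-\theta}\Delta_k,\ \ell_3(s,t)\Big\}\Big\},
\end{equation}
truncated to $[0,1]$. Moreover:
\begin{itemize}
\item[(D1)] $n$ is continuous, piecewise linear, nonincreasing in $s$ and nondecreasing in $t$. Its slope in $s$ is at most $-\frac12$ where $0<n<1$. Always $n\le\max\{0,N(s,t)\}$, and $n\le N(s,t)$ if $s\le1$.
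\item[(D2)] $y(s)=\ell_2(s)$ for $s\ge c$, and $N(s,t)=\ell_3(s,t)$ for $s,t\ge c$.
\item[(D3)] For $t\ge t_0\ge-\infty$, the difference $N(s,t)-N(s,t_0)$ is nonnegative and nondecreasing in $s$.
\item[(D4)] Let $\max\{c,\frac12\}\le s\le1$, $t\le\frac32$ and $s+t\le2a-1$. If $\Delta_k=0$ or $N(s,t)=\ell_3(s,t)$, then $n=N(s,t)$.
\item[(D5)] For $q\ge0$, the function $(s-q)n$ is nonincreasing on $s\ge(2a+q)/3$, and strictly decreasing there while $n>0$.
\end{itemize}
\end{lemma}

\begin{proof}
At distance $x$ from $j$, the values $u=a+\Delta_j-x$ and $u'=a+\Delta_k-1+x$ are positive. The user's willingness to pay for $CP_j$ is
\[
\max\{u,\ u+\theta u'-S_k,\ u'+\theta u-S_k\}-\max\{0,u'-S_k\}.
\]
Separating the cases $S_k\le u'$ and $S_k>u'$ shows that this equals
\[
\min\big\{u,\ \max\{\theta u,\ u-(1-\theta)u',\ u-u'+S_k\}\big\}.
\]
Each term decreases in $x$. Equating each with $S_j$ gives \eqref{eq:n}. Then (D1) follows, using $\ell_2(s)>0$ for $s\le1$.

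We have $\ell_1(c)=\ell_2(c)=\ell_3(c,c)=\frac12$, and the slopes in $s$ are $-\frac1\theta<-\frac1{2-\theta}<-\frac12$. This gives (D2). It also shows that $\xi=\ell_3(s,t_0)-y(s)$ increases in $s$. The difference in (D3) is $(\xi+\frac{t-t_0}2)^+-\xi^+$, which is nonnegative and nondecreasing in $\xi$. The case $t_0=-\infty$ is a limit.

In (D4), the inner maximum in \eqref{eq:n} equals $N=\max\{\ell_2,\ell_3\}$. We have $0<\ell_2\le\frac12$. Also $\ell_2\le a-s$, since this holds at $s=1$ and $a-s$ is steeper. Finally $\ell_3\le1$ because $t\le1+s$, and $\ell_3\le a-s$ because $s+t\le2a-1$.

In (D5), $a-s<1$. Where $n>0$, the derivative is therefore at most $a-s-(s-q)/2$, which is negative for $s>(2a+q)/3$.
\end{proof}

An end CP earns half the profit of a CP whose two neighbors are identical. We use this to treat end CPs together with the others.

\subsection{Inequalities among the parameters}

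Write $f=\varphi(\sigma)=P/(2g)$ and $b=\frac23+\frac z2$.

\begin{lemma}\label{lem:par}
Under Assumption~\ref{as}:
\begin{itemize}
\item[(I1)] $\theta>\frac15$, $a>1.36$, $\frac16<z<\theta$, $\frac15<L<c<s^*$, and $\frac23<s^*<0.86$.
\item[(I2)] $P^2>2(1+z)^2/(2-\theta)$ and $1+L<P\le\min\{a,1+2z\}$.
\item[(I3)] $\max\{c,\frac12\}<f<a/2$.
\item[(I4)] If $a\le\frac85$, then $\sigma<f$ and $\sigma<s^*$. If $f<\sigma$, then $f>\frac23$.
\item[(I5)] $\frac{1+\sigma}2+a\le P\sqrt{\frac12+\frac1\theta}$.
\item[(I6)] If $\sigma\le s^*$, then $P<\frac53$, $P<2b$, and $\sigma<b<1$.
\end{itemize}
\end{lemma}

\begin{proof}
(I1) Let $Q=2a^2-2a+1$, so that $\theta>1/Q$. From $a<2$ we get $\theta>\frac15$ and $z<\theta$. From $\theta\le\frac12$ we get $a>(1+\sqrt3)/2$. On $[\frac43,2]$ we have $Q\le6(a-1)$ and $2Q\le5a$, so $z>\frac16$ and $L>\frac15$. Clearly $L<c$. The range of $\theta$ gives
\[
1.027<g<1.081,\qquad 6.59<K<7.12 .
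\]
Hence $0.14<1-s^*<(1-z)/3$, while $1-c=1-z-\theta/2>(1-z)/2$.

(I2) The first claim follows from $\theta(2-\theta)a^2-(1+z)^2=(1-\theta)(\theta Q-1)$. Next, $\theta Q>1$ reads $P^2>1+2L+z$, and $L^2\le\theta a^2/8\le z$ on $[\frac43,2]$. So $P>1+L$. Clearly $P\le a$. For fixed $z$, the expression $P^2=2(\theta+z)^2/\theta$ increases in $\theta\ge z$ and equals $(1+2z)^2$ at $\theta=\frac12$.

(I3) We have $f\ge\theta a/g>\frac34\theta a>c$. Also $P>1.2>g$ gives $f>\frac12$, and $P\le a$ gives $f<a/2$.

(I4) Put $\psi=(6-\theta)\sqrt{\theta(2-\theta)/(4-\theta)}$. The inequality $\sigma<f$ rearranges to $a(\psi-2\theta)<4-3\theta$. As $\psi>2\theta$, it suffices to treat $a=\frac85$, that is, to show $8\psi<20+\theta$. The logarithmic derivative of $\psi$ is at least $1-\frac2{11}-\frac13>\frac1{20}$, so $\psi/(20+\theta)$ increases. At $\theta=\frac12$ we have $8\psi<20.37<20.5$.

The map $\varphi$ has slope in $(0,1)$ and fixed point $s_0=(4-\theta+2z)/(6-\theta)$. We have $s_0>\frac23$ since $6z>\theta$. By \eqref{eq:fix}, $s^*>\varphi(s^*)$, so $s^*>s_0$. Now $\sigma<\varphi(\sigma)$ implies $\sigma<s_0<s^*$. Likewise $\varphi(\sigma)<\sigma$ implies $\sigma>s_0$, and so $f>s_0$.

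(I5) The right side minus the left is $a\sqrt{2+\theta}-a-gP+A$. It is affine in $a$ and positive at $a=0$. At $a=2$ it equals
\[
G(\theta)=2\sqrt{2+\theta}-2-2g\sqrt{2\theta}+\frac{1+\theta}{2-\theta}.
\]
Since $g$ increases in $\theta$, on $[\frac15,\frac12]$ we have
\[
G'\le\frac1{\sqrt{2+\theta}}+\frac3{(2-\theta)^2}-\frac{2g}{\sqrt{2\theta}}<0.68+1.34-2.05<0 .
\]
Finally $G(\frac12)=\sqrt{10}-1-2\sqrt{7/6}>0.002$.

(I6) Both $P$ and $\sigma-s^*$ increase in $a$. To prove $P<\frac53$, it thus suffices to show $\sigma>s^*$ at the value of $a$ where $P=\frac53$. There $z=P\sqrt{\theta/2}-\theta\le P^2/8=\frac{25}{72}$, so
\[
\sigma-s^*\ \ge\ \frac{10}3g-\frac{97}{36(2-\theta)}-2+\frac{47}{36K}.
\]
The derivative of the right side in $\theta$ is
\[
\Big(\frac5{3g}-\frac{97}{36}\Big)\frac1{(2-\theta)^2}+\frac{47\sqrt3}{36K^2}<-0.25+0.06<0,
\]
and its value at $\theta=\frac12$ exceeds $0.0019$. Thus $P<\frac53$. Averaging with $P\le1+2z$ gives $P<2b$. Also $b<1$ since $z<\frac12$.

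It remains to show $\sigma<b$. If $z\le\frac14$, use
\[
\sigma\le2g(1+2z)-(1+z)(2g^2-1)-1 .
\]
The right side decreases in $g\ge1$, so $\sigma\le3z<b$. If $z>\frac14$, then $2s^*-1-z=(1-z)(1-4/K)<\frac34\cdot\frac49=\frac13$. Hence $\sigma\le s^*<b$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sq}}\label{app:sq}

The maxima over $s$ of $s\ell_1(s)$, $s\ell_2(s)$ and $s\ell_3(s,t)$ are
\[
\frac{P^2}{8},\qquad \frac{(1+z)^2}{4(2-\theta)},\qquad \frac{(1+t)^2}{8}.
\]
By (I2), for all $s\ge0$,
\begin{equation}\label{eq:side}
s\,y(s)\le s\,N(s,L)\le P^2/8 .
\end{equation}
By \eqref{eq:n}, a CP without a contract that charges $L$ has at least $\ell_1(L)=a/2$ subscribers per side, whatever its neighbors do. It thus earns at least $P^2/8$ per side. If its neighbors charge $L$ and have no contracts, \eqref{eq:side} shows that equality holds and that no fee does better. The two subscriber intervals on a segment then overlap in length $a-1$.

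If instead $\theta(2a^2-2a+1)<1$, the second maximum exceeds the first, and the fee $(1+z)/2$ is a profitable deviation. This is the necessity claimed after Assumption~\ref{as}.\hfill\qedsymbol

\subsection{The CP at the front}

\begin{lemma}\label{lem:front}
(a) If $t>\sigma$, then $s\,(N(s,t)+y(s))$ has the unique maximizer $\varphi(t)$ on $s\ge0$, and $N(\varphi(t),t)=\ell_3(\varphi(t),t)$.

(b) Let $a>\frac85$ and $0\le t\le1$. On $s\ge0$, the function $s\,(N(s,t)+N(s,L))$ is at most $P^2/4$ if $t\le\sigma$, and is maximized at $\varphi(t)$ if $t>\sigma$.
\end{lemma}

\begin{proof}
Let $w=(1+t)/2$. The function in (a) is the largest of $2sy$, $s(\ell_3+\ell_1)$ and $s(\ell_3+\ell_2)$. Their maxima are $P^2/4$, $\omega_1^2/4$ and $\omega_2^2/4$, where
\[
\omega_1=\frac{w+a}{\sqrt{1/2+1/\theta}},\qquad \omega_2=\frac{w+A}{g}.
\]
The last maximum is attained only at $\varphi(t)$. At $t=\sigma$ we have $\omega_2=P\ge\omega_1$ by (I5), and $\omega_2$ grows faster in $t$ than $\omega_1$. So $\omega_2>\max\{P,\omega_1\}$ for $t>\sigma$, while $\omega_1,\omega_2\le P$ for $t\le\sigma$. For $t>\sigma$ and $s=\varphi(t)$, we have $s(\ell_3+\ell_2)>P^2/4\ge s(y+\ell_2)$, and hence $\ell_3>y$. This proves (a).

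The function in (b) has two further candidates. The first is $s(y(s)+\ell_3(s,L))$, which is at most $P^2/4$ by \eqref{eq:side}. The second is $s(\ell_3(s,t)+\ell_3(s,L))$, with maximum $\omega_3^2/4$ for $\omega_3=w+\frac{1+L}2$. Because $A=\frac{1+L}2+(g^2-1)(\mu+L)$, the inequality $\omega_3\le\omega_2$ is equivalent to $\omega_3\le(g+1)(\mu+L)$. This holds since $w\le1$, $\mu>\frac35$ and $L>\frac15$ give $\omega_3\le\frac{3+L}2\le2(\mu+L)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tip}}\label{app:tip}

Fix an equilibrium. All fees below are net fees. The margin of $CP_j$ is $s_j-q_j$, where $q_i=\frac13$ and $q_j=0$ otherwise. Payoffs are continuous, so every fee in a CP's support is a best response. Let $m_j$ be the smaller of $\kappa$ and the least fee in the support of $CP_j$. Set $m_0=m_2$ and $m_{M+1}=m_{M-1}$.

Since $\frac43<a<2$, we have $\kappa>a/2>f$. We also have $\kappa>\sigma$. This follows from (I6) if $\kappa=1$. Otherwise $a<\frac{19}{12}<\frac85$, and $\sigma<f$ by (I4).

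\paragraph*{Step 1: Upper bounds} Every CP can secure a positive profit, $CP_i$ by charging $b$ and the others by charging $L$. By (D5), almost surely
\[
s_j\le\tfrac{2a}3\quad(j\ne i),\qquad s_i\le\bar t:=\tfrac{2a}3+\tfrac19<\tfrac32 .
\]
We have $\kappa+\bar t\le2a-1$ by the definition of $\kappa$. We have $b+\frac{2a}3\le2a-1$ because $z\le\mu/2$ and $\mu>\frac13$. Also $f<b<1$ by (I6). So the numerical conditions of (D4) hold for any CP at fees in $[f,\kappa]$, and for $CP_i$ at the fee $b$.

\paragraph*{Step 2: The prioritized CP charges at least $b$} The parabola $(s-\frac13)\ell_2(s)$ has its unique maximum at $b$, with value $(z+\frac23)^2/(4(2-\theta))$. The maximum of $(s-\frac13)\ell_1(s)$ is $(\theta a-\frac13)^2/(4\theta)$. This is smaller, since $P<2b$ gives
\[
0<\frac{\theta a-1/3}{\sqrt\theta}\le\frac{P-2/3}{\sqrt2}<\frac{z+2/3}{\sqrt2}<\frac{z+2/3}{\sqrt{2-\theta}} .
\]
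Thus $(s-\frac13)y(s)<(b-\frac13)y(b)$ for $\frac13\le s<b$. By (D3) with $t_0=-\infty$,
\[
(s-\tfrac13)N(s,t)<(b-\tfrac13)N(b,t)\qquad\text{for every }t .
\]
On each side, the left expression bounds the profit at $s$ by (D1), and the right one equals the profit at $b$ by (D4). Fees below $\frac13$ earn at most zero. Hence
\[
m_i\ge\min\{b,\kappa\}>\max\{\sigma,f\}.
\]

\paragraph*{Step 3: Triggering a neighbor} Let $j\ne i$, and let $k$ be the neighbor of $j$ in the direction of $i$. We claim that
\begin{equation}\label{eq:trigger}
m_k>\sigma\quad\Longrightarrow\quad m_j\ge\min\{\kappa,\varphi(m_k)\}>f .
\end{equation}
Choose $t_0\in(\sigma,m_k]$ such that $s':=\varphi(t_0)=\min\{\kappa,\varphi(m_k)\}$. Let $t\ge t_0$ be the fee of $CP_k$. Let $t'$ be the fee of the other neighbor, with $t'=t$ for an end CP. By Lemma~\ref{lem:front}(a) and (D3), for $0\le s<s'$,
\[
s\,\big(N(s,t)+N(s,t')\big)<s'\big(N(s',t)+N(s',t')\big).
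\]
The left expression bounds the profit at $s$. The right one equals the profit at $s'$ by (D4), because $N(s',t)=\ell_3(s',t)$ and the other neighbor, if any, has no contract. So no fee below $s'$ is a best response.

\paragraph*{Step 4: Fees behind the front} We claim that
\begin{equation}\label{eq:avg}
m_{j-1},m_j,m_{j+1}\ge f\quad\Longrightarrow\quad m_j\ge\min\Big\{\kappa,\ \frac{2+2q_j+m_{j-1}+m_{j+1}}4\Big\}.
\end{equation}
Let $T\ge m_{j-1}+m_{j+1}$ be the expected sum of the neighbors' fees, counting the neighbor of an end CP twice. By (D2) and (D4), the expected profit on $[f,\kappa]$ is a positive multiple of $(s-q_j)(2+T-2s)$. This increases strictly up to $(2+2q_j+T)/4$. If $m_j<\kappa$, then $m_j$ is a best response, so it cannot lie below that point.

\paragraph*{Step 5: The front does not stop} Suppose that some CP has $m_j\le\sigma$. By symmetry, assume that it lies to the right of $i$, and let $k\ge1$ be least with $m:=m_{i+k}\le\sigma$. By \eqref{eq:trigger}, $f<m\le\sigma$. Then (I4) gives $f>\frac23$ and $a>\frac85$, so $\kappa=1$.

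By \eqref{eq:trigger}, $m_{i\pm1}>\frac23$, and so \eqref{eq:avg} gives $m_i=1$. Put $e_l=1-m_{i+l}$. Then $e_0=0$, and \eqref{eq:avg} gives $4e_l\le e_{l-1}+e_{l+1}$ for $1\le l<k$. By induction,
\begin{equation}\label{eq:decay}
e_l\le\rho_l\,e_{l+1}\quad(0\le l<k),\qquad\text{where }\rho_0=0,\quad \rho_l=\frac1{4-\rho_{l-1}} .
\end{equation}
Since $\rho=1/(4-\rho)$, we have $\rho-\rho_l=\rho\rho_l(\rho-\rho_{l-1})$. Both $\rho$ and $\rho_l$ are at least $\frac14$ for $l\ge1$, so $\rho-\rho_{k-1}\ge16^{-k}$.

By \eqref{eq:trigger} and \eqref{eq:decay}, $m\ge\varphi(1-\rho_{k-1}(1-m))$. Subtracting \eqref{eq:fix} yields
\[
(4g^2-\rho)(m-s^*)\ge(\rho-\rho_{k-1})(1-m).
\]
As $m\le\sigma<1$ and $4g^2-\rho<5$, we conclude that
\begin{equation}\label{eq:stop}
\sigma-s^*\ge16^{-k}(1-\sigma)/5>0 .
\end{equation}
This contradicts $\mu\le\mu^*$.

Hence every $m_j$ exceeds $\sigma$, and by Steps 2 and 3 every $m_j$ exceeds $f$. For $\underline m=\min_jm_j$, \eqref{eq:avg} gives $\underline m\ge\min\{\kappa,(1+\underline m)/2\}$. Since $\kappa\le1$, this forces $\underline m=\kappa$, which proves part (1).

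\paragraph*{Step 6: Both parties gain} Suppose that the neighbors of $CP_i$ charge at least $t_0$, where $0\le t_0\le\kappa$. Let $CP_i$ charge $s=\frac23+\frac{t_0}2$. Then $s+t_0\le2a-1$, so $\ell_3(s,t_0)\le a-s$. By \eqref{eq:n}, $CP_i$ has at least $\ell_3(s,t_0)=(t_0+\frac23)/4$ subscribers per side. Its equilibrium profit per side is therefore at least
\begin{equation}\label{eq:ir}
(t_0+\tfrac23)^2/8 .
\end{equation}
Take $t_0=\kappa$. If $\kappa=1$, then $\kappa+\frac23>P$ by (I6). Otherwise $\kappa+\frac23=\frac43(a-\frac13)>a\ge P$. This proves part (2).

By Step 1, the margin of $CP_i$ is at most $\frac23(a-\frac13)<\frac{10}9$. Dividing \eqref{eq:ir} by this bound, its expected number of subscribers per side is at least $\frac5{16}$ if $\kappa=1$, and at least $\frac13(a-\frac13)>\frac13$ otherwise. For small $\Delta$, the ISP thus earns at least $\frac5{16}(\frac13+\Delta-C(\Delta))$, which tends to $\frac5{48}>\frac1{10}$.\hfill\qedsymbol

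\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

Here $\sigma>s^*$, so $a>\frac85$ by (I4). For part (1), we impose ceilings on fees and show that no CP wants to exceed them.

\paragraph*{The ceilings} Put $\bar s=s^*+\varepsilon$, so that $\max\{c,\frac23\}<\bar s<0.88$ and $\bar s\le\sigma$. Define $U_1,\dots,U_R$ by
\[
U_1=\tfrac43,\qquad U_R=\bar s,\qquad 4U_D=2+U_{D-1}+U_{D+1}\quad(1<D<R).
\]
The numbers $v_D=U_D-1$ solve $4v_D=v_{D-1}+v_{D+1}$. A solution of this recurrence has no positive interior maximum and no negative interior minimum. Hence the $U_D$ are well defined and lie in $[\bar s,\frac43]$.

The sequence $\rho^{D-1}-(1-\bar s)\rho^{R-D}$ solves the same recurrence and is at least $v_D$ at both ends. It is therefore at least $v_D$ everywhere. Since $\rho^{R-2}\le\varepsilon$,
\[
U_{R-1}\le\hat t:=1-\rho(1-\bar s)+\varepsilon<1 .
\]
By \eqref{eq:fix}, $\varphi(\hat t)=s^*+(1+\rho)\varepsilon/(4g^2)<\bar s$.

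\paragraph*{The restricted game} By Lemma~\ref{lem:sq}, we may assume that the set $J$ of prioritized CPs is nonempty. A \emph{block} is a maximal run of at least two consecutive CPs at distance more than $R$ from $J$. Each end of a block is either an end of the line or is followed by a \emph{ramp} of CPs at distances $R,R-1,\dots,1$ from $J$. Distinct ramps are disjoint, because each maximal run of non-prioritized CPs contains at most one block.

Fix the fees in blocks at $L$. Restrict the ramp CP at distance $D$ to $[0,U_D]$, and leave all other CPs unrestricted. This game has an equilibrium by Glicksberg's theorem. To see that it is an equilibrium of the fee game, we show that each excluded fee is no better than a fixed allowed fee, against all allowed fees of the neighbors.

\emph{Ramp CPs with $D=1$.} By (D5), no fee above $\frac43>\frac{2a}3$ is better than $\frac43$.

\emph{Ramp CPs with $1<D<R$.} Let $s\ge U_D$. By (D1) and (D2), the two sides have demands at most $\max\{0,\ell_3(s,U_{D\pm1})\}<1$. If both demands are positive, the derivative of profit is at most
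\[
\ell_3(s,U_{D-1})+\ell_3(s,U_{D+1})-s=2(U_D-s)\le0 .
\]
If exactly one is zero, then $s\ge1+z>\frac76$ by \eqref{eq:n}, and the derivative is at most $\ell_3(s,\frac43)-\frac s2=\frac76-s<0$. If both are zero, so is the profit. Thus no higher fee is better than $U_D$.

\emph{Block CPs and ramp CPs with $D=R$.} One neighbor charges $L$ and the other charges some $t\le1$. For $s\ge1$, each demand is at most $\frac12$, so by (D1) profit is nonincreasing there. For $s\le1$, profit is at most
\[
H(s,t):=s\,\big(N(s,t)+N(s,L)\big).
\]
For a block CP, $t\le\bar s\le\sigma$. Lemma~\ref{lem:front}(b) gives $H\le P^2/4$, and the fee $L$ secures this amount. The same argument covers $D=R$ when $\hat t\le\sigma$.

Now let $D=R$ and $\hat t>\sigma$. By Lemma~\ref{lem:front}(b), $s'=\varphi(\hat t)\in(f,\bar s)$ maximizes $H(\cdot,\hat t)$. By (D3), $H(s,t)\le H(s',t)$ for all $s\ge s'$ and $t\le\hat t$. Since $2a-1>2$, (D4) shows that $H(s',t)$ is the profit at $s'$. So no excluded fee is better than $s'$.

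A CP at distance at least $R+2$ from $J$ lies in a block together with its neighbors. This proves part (1).

\paragraph*{Part (2)} The conclusions of (I6) are strict inequalities at $\mu=\mu^*$, so they persist for $\mu$ slightly above $\mu^*$. Also $\kappa=1$, since $a>\frac85$. Up to \eqref{eq:stop}, the proof of Theorem~\ref{thm:tip} uses $\mu\le\mu^*$ only through these inequalities. So on either side of $i$, the first CP with $m_j\le\sigma$, if there is one, is at a distance
\[
k\ge k_0:=\log_{16}\frac{1-\sigma}{5(\sigma-s^*)} .
\]
This proves the claim about fees, as $\sigma>s^*>L$.

On a side with such a CP, \eqref{eq:decay} gives $e_1\le\rho^{k_0-1}$. On a side without one, \eqref{eq:avg} holds at every CP up to the end of the line. We still have $m_i=1$: since $\sigma>s^*>s_0$, with $s_0$ as in the proof of (I4), we have $f>\frac23$, and the argument of Step 5 applies. The largest $e_l$ on that side is then at most half of itself, so $e_1=0$.

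Thus \eqref{eq:ir} holds with $t_0=1-\rho^{k_0-1}$. As $\mu\downarrow\mu^*$, we have $t_0+\frac23\to\frac53$, while $P$ tends to a limit below $\frac53$. So $CP_i$ earns more than in the status quo.\hfill\qedsymbol

\subsection{Proof of Corollary~\ref{cor:users}}

All net fees lie in $[\kappa,\bar t\,]$, where $\kappa>c$ and $\bar t-\kappa<1$. By (D1) and (D2), the two subscriber intervals on a segment have lengths at most $\ell_3(s,t)$ and $\ell_3(t,s)$. These sum to $1$, so the intervals share at most a point. By \eqref{eq:n}, each length is also at most $a-\kappa<a/2$.\hfill\qedsymbol

\subsection{Proof of Corollary~\ref{cor:welfare}}

Consider a user at distance $x\le\frac12$ from the nearest CP. Its status quo utility is at least $a-x-L$. After the contract, its utility is at most $\max\{0,a-x-\kappa\}$, by Corollary~\ref{cor:users} and continuity in $x$. This equals $a-x-\kappa$ because $\kappa\le a-\frac12$. The loss is at least $\kappa-L>a/4>\frac13$.

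Averaging over users, the ratio of new to old welfare is at most
\[
\frac{a-\frac14-\kappa}{a-\frac14-L}.
\]
If $\kappa<1$, use $L\le a/4$. The ratio is then at most $(\frac{31}{36}-\frac a3)/(\frac{3a}4-\frac14)$, which decreases in $a$ and is below $0.53$ at $a=1.36$. If $\kappa=1$, use $L=P^2/(4a)<25/(36a)$. The ratio is below $0.55$ provided that $0.45a+0.382/a<1.1125$. The left side increases on $[1,2]$ and equals $1.091$ at $a=2$.\hfill\qedsymbol

\subsection{Proof of Corollary~\ref{cor:isp}}

Suppose that such an equilibrium has an incremental outcome. Let $\pi_j$ be the profit per side of $CP_j$ in the fee equilibrium played when no contract is in force. By Lemma~\ref{lem:sq}, $\pi_j\ge\theta a^2/4$. We claim that the ISP earns at most $d_0$, and that $\pi_i\le\theta(a+d_0)^2/4$ for some $i$.

If no contract is signed, the ISP earns zero and $\pi_i=S_i(a-S_i/\theta)\le\theta a^2/4$ for every $i$. If $CP_i$ signs $(\Delta,p)$, its acceptance requires
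\[
\frac{\theta a^2}4\le\pi_i\le(S_i-p)\Big(a+\Delta-\frac{S_i}\theta\Big)\le\frac\theta4\Big(a+\Delta-\frac p\theta\Big)^2 .
\]
Both factors in the product are positive, so $a+\Delta-p/\theta>0$. Hence $p\le\theta\Delta$, and the ISP earns at most $2\theta\Delta\le d_0$. The bound on $\pi_i$ follows from $p\ge0$ and $\Delta<d_0$.

By the hypothesis on $d_0$, we have $\pi_i<(\kappa+\frac23)^2/8$. By Theorem~\ref{thm:tip}(2), $CP_i$ therefore accepts the contract of that theorem if it is offered. For small $\Delta$, this earns the ISP more than $\frac1{10}>d_0$. The ISP has a profitable deviation, a contradiction.\hfill\qedsymbol

\end{document}
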